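# Transitive and PAC State Abstractions Below the $2^{|\mathcal A|}$ Compression Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction is useful to a reinforcement-learning agent when it is accurate, small, and cheap to find. Abel et al. (2018) efficiently compute a transitive abstraction that preserves optimal action values to within $\varepsilon$ and has at most $2^{|\mathcal A|}$ times the minimum number of abstract states. We lower this ratio without loosening $\varepsilon$. For every $\eta>0$, ratio $O(2^{\eta|\mathcal A|})$ is attainable in time polynomial in both $|\mathcal S|$ and $|\mathcal A|$. Ratio $O(|\mathcal A|^3)$ is attainable in time $|\mathcal A|^{O(|\mathcal A|)}\tilde O(|\mathcal S|)$. Both follow from one trade-off between time and compression. For lifelong learning, we show that $O(\delta^{-1}\log|\mathcal S|)$ sampled tasks yield a PAC abstraction whose size is within a logarithmic factor of any abstraction with a suitably smaller failure probability. We complement these algorithms with conditional lower bounds on running time.

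## 1. Introduction

State abstraction lets a Reinforcement Learning (RL) agent treat many configurations of its environment as one. When the merged states have optimal action values within $\varepsilon$ of each other, the abstract problem still supports near-optimal behavior (Li et al., 2006; Abel et al., 2016). The tolerance $\varepsilon$ therefore fixes the guarantee on behavior, and the remaining goal is to use few abstract states. Exact minimization problems of this kind are NP-hard (Even-Dar & Mansour, 2003).

Abel et al. (2018) address this difficulty with two families of abstractions. Their *transitive* abstraction rounds action values into buckets, at the price of a factor $2^{|\mathcal A|}$ in size. Their *PAC* abstractions merge states that agree on most tasks from a distribution. We strengthen the theory of both families:

1. **Transitive state abstractions:** the base 2 of the compression ratio can be replaced, in polynomial time, by any constant above 1.
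2. **PAC state abstractions:** logarithmically many tasks suffice to certify all merged pairs at once and to guarantee a small abstract state space.

Section 3.1 presents the main theorem, which bounds the time needed to reach a target ratio. It also shows that time quadratic in $|\mathcal S|$ already reduces the ratio to roughly its square root.

Section 3.2 carries the method over to a distribution of tasks.

Section 3.3 gives negative results. They include a reduction from satisfiability whose parameters match those of the main theorem.

## 2. Background

A Markov Decision Process (MDP) is a tuple $M=\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,\gamma\rangle$ with finite state and action sets, rewards in $[0,1]$, transition probabilities $\mathcal T$, and discount $\gamma\in[0,1)$. Its optimal action values solve
$$Q^*_M(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal T(s,a,s')\max_{a'}Q^*_M(s',a').$$

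We write $n=|\mathcal S|\ge2$ and $d=|\mathcal A|$. The symbol $\log$ denotes the binary logarithm, $\beta$ is a failure probability, and $\tilde O$ hides powers of $\log(n/\beta)$. Algorithms receive $Q^*_M$ as input, and arithmetic has unit cost.

**Definition 1** (Lifelong RL): *The agent meets tasks drawn independently from an unknown distribution $D$ over MDPs that share $\mathcal S$, $\mathcal A$ and $\gamma$.*

### 2.1. State Abstraction

An abstraction is a function $\phi$ on $\mathcal S$. Its size is the number of values it takes.

**Definition 2** ($\varepsilon$-Abstraction): *For $\varepsilon>0$, $\phi$ is an $\varepsilon$-abstraction of $M$ if*
$$\phi(s)=\phi(s')\implies\|Q^*_M(s,\cdot)-Q^*_M(s',\cdot)\|_\infty\le\varepsilon .$$
*The least size of such a function is $k=k(M)$. An algorithm has ratio $R$ if it returns an $\varepsilon$-abstraction of size at most $Rk$.*

An optimal policy of the MDP induced by an $\varepsilon$-abstraction loses at most $2\varepsilon/(1-\gamma)^2$ in value (Abel et al., 2016). Theorems 3.1–3.3 of Abel et al. (2018) obtain this loss with ratio $2^d$ in time $O(n^2d)$.

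Finding a smallest $\varepsilon$-abstraction is the same as covering the points $Q^*_M(s,\cdot)\in\mathbb R^d$ by the fewest axis-parallel cubes of side $\varepsilon$. Table 1 therefore includes work in computational geometry. We know of no earlier algorithm, polynomial in both $n$ and $d$, with ratio $c^d$ for a constant $c<2$.

| Method | Ratio | Time |
|---|---|---|
| Abel et al. (2018) | $2^d$ | $O(n^2d)$ |
| Gonzalez (1991); Nielsen (2000) | $2^{d-1}$ | $\tilde O(nd)$ |
| Hochbaum & Maass (1985) | $(1+1/\ell)^d$ | $n^{O(d\ell^d)}$ |
| Agarwal et al. (2024)† | $O(d^2\log\log k)$ | $\tilde O(n^{d/2})$ |
| Agarwal et al. (2024)† | $O(2^{4d}\log\log k)$ | $O(n^{1+\log d})$ |
| Bhore & Chan (2025)† | $d^{O(d)}\log\log k$ | $O(n^{1+\eta})$ |
| **Corollary 3.1.1** | $O(2^{\eta d})$ | $d\,n^{O(1/\eta)}$ |
| **Corollary 3.1.1** | $O(d^3)$ | $d^{O(d)}\tilde O(n)$ |
| **Theorem 3.2** | $2^{d/2}\,\mathrm{poly}(d)$ | $\tilde O(n^2)\,\mathrm{poly}(d)$ |

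*Table 1: Compression at unchanged tolerance, for a fixed $\eta>0$. Rows marked † solve the more general problem of piercing boxes, and their time bounds treat $d$ as constant.*

Two simpler approaches do not beat $2^d$. First, every partition of $\mathbb R^d$ into sets of diameter at most $\varepsilon$ has $2^d$ members that meet one cube of side $\varepsilon$ (Vander Woude et al., 2023). Better buckets must therefore depend on the data. Second, greedy clustering has ratio 1 if the tolerance may double (Gonzalez, 1985). Running it at tolerance $\varepsilon/2$, however, separates all $2^d$ corners of a cube of side $\varepsilon$.

For lifelong RL we keep the pairwise requirement of Abel et al. (2018).

**Definition 3** (PAC Abstraction): *$\phi$ is an $(\varepsilon,\delta)$-PAC abstraction for $D$ if every pair with $\phi(s)=\phi(s')$ satisfies*
$$\Pr_{M\sim D}\{\|Q^*_M(s,\cdot)-Q^*_M(s',\cdot)\|_\infty>\varepsilon\}\le\delta .$$
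*The least size of such a function is $k_\delta$.*

The original definition also asks that essentially all pairs with this property be merged. Agreement with probability $1-\delta$ need not be transitive, so we ask for small size instead.

Several of our tools are borrowed. Guessing a few members of an optimal cluster is a standard device (Bădoiu et al., 2002). The closest use of it here is by Agarwal et al. (2024), whose second algorithm builds candidates from about $\log d$ inputs. We also use leave-one-out counting (Haussler et al., 1994), shifted grids (Hochbaum & Maass, 1985), and reweighting followed by net sampling (Brönnimann & Goodrich, 1995). Our reduction adapts the zero-knowledge approach to coloring of Feige & Kilian (1998). It uses share-by-share multiplication as in Ishai et al. (2003) and sampled products as in Berman & Schnitger (1992).

## 3. Theory

We treat a single task first, then a distribution of tasks, and then lower bounds. The Appendix contains the proofs.

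### 3.1. Transitive State Abstractions

Our algorithms produce a list of cubes of side $\varepsilon$ and map each state to the first cube containing its action values. Having the same first cube is a transitive predicate that implies $\varepsilon$-closeness. The value loss bound $2\varepsilon/(1-\gamma)^2$ thus applies unchanged.

**Theorem 3.1** (Time and Compression). *There is an absolute constant $c_0$ such that, for every $R\ge c_0d^3$, a randomized algorithm computes an $\varepsilon$-abstraction that has size at most $Rk$ with probability at least $1-\beta$. Its running time is*
$$\tilde O(nd)\cdot\left(1+\frac{\min\{d,\log n\}}{\log R}\right)^{O(d)}.$$

The algorithm grows a box from $r$ sampled states, called anchors. If the anchors are random members of one optimal abstract state, a further member falls outside their box in only $O(d/r)$ coordinates on average. Only those coordinates cost a factor of two. To find such anchors quickly, we sample each one with a penalty for every coordinate in which it enlarges the box. The search then pays for $O(d\log r)$ enlargements instead of enumerating $n^r$ tuples.

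**Corollary 3.1.1.** *With constant success probability:*

1. *for every $\eta\in(0,1]$, ratio $\max\{2^{\eta d},c_0d^3\}$ is attainable in time $d\,n^{O(1/\eta)}$;*
2. *ratio $c_0d^3$ is attainable in time $d^{O(d)}\tilde O(n)$.*

We have not optimized the constants, and the gain is asymptotic in $d$. The next result has explicit exponents and keeps the quadratic dependence on $n$ of Abel et al. (2018).

**Theorem 3.2** (Quadratic Time). *Ratio $2^{d/2}\,\mathrm{poly}(d)$ is attainable with probability at least $1-\beta$ in time $\tilde O(n^2)\,\mathrm{poly}(d)$.*

### 3.2. PAC Abstractions

Bucketing $m$ tasks at once gives only the ratio $2^{md}$. Anchors avoid this growth, because the same anchors define a box in every task.

**Theorem 3.3** (PAC Compression). *Let $\delta,\beta\in(0,1)$ and $\delta_0=\delta^2/(2048d)$. Given*
$$m\ge\frac{24}{\delta}\ln\frac{8n^2}{\beta}$$
*sampled and solved tasks, an algorithm running in time $m\,n^{O(d/\delta)}$ returns, with probability at least $1-\beta$, an $(\varepsilon,\delta)$-PAC abstraction of size at most $\lceil4k_{\delta_0}\ln n\rceil$.*

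Theorem 3.4 of Abel et al. (2018) uses at least $\delta^{-2}\ln(2/\delta)$ tasks, certifies one pair at a time, and does not bound the size. Theorem 3.3 is linear in $1/\delta$, certifies all merged pairs together, and bounds the size. Its running time is polynomial when $d/\delta$ is fixed.

A pairwise guarantee does not make $\phi$ an $\varepsilon$-abstraction of a new task, so we treat value loss separately.

**Corollary 3.3.1** (Lifelong Value Loss). *Suppose that some function of size $k$ is an $\varepsilon$-abstraction of almost every task, and that also $m\ge(n\ln n+\ln(1/\beta))/\delta$. With probability at least $1-2\beta$, a variant of the algorithm returns an $(\varepsilon,\delta)$-PAC abstraction of size at most $\lceil4k\ln n\rceil$ that is a $2\varepsilon$-abstraction of a new task with probability at least $1-\delta$. Its expected value loss is then at most*
$$\frac{4\varepsilon}{(1-\gamma)^2}+\frac{\delta}{1-\gamma}.$$

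### 3.3. Limits

We first show that the factor $\log n$ in the number of tasks, and the factor 2 in Corollary 3.3.1, are needed.

**Theorem 3.4** (Limits of PAC Abstraction). *Let $d=1$ and $\varepsilon=1/2$.*

1. *For $\delta\le1/8$ and large $n$, no learner with at most $(\ln n)/(16\delta)$ tasks finds an $(\varepsilon,\delta)$-PAC abstraction of size at most $n/4$ with probability $1/2$ for every $D$ with $k_0\le\sqrt n+1$.*
2. *Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner can be guaranteed to find an abstraction of size at most $n^{1-\eta}k_0$ that has tolerance below $2\varepsilon$ on at least half of the tasks.*

We now return to the cost of abstracting one task. Fix $\zeta\in(0,1]$ and $\Delta\ge1$. Consider 3-CNF formulas with $N$ clauses in which each variable occurs in at most $\Delta$ clauses. Call a formula *far* if every assignment violates at least $\zeta N$ clauses.

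**Theorem 3.5** (Reduction from Satisfiability). *There is a constant $C=C(\zeta,\Delta)$ with the following property. Let $b$ and $\rho\ge\log N$ be positive integers with $L:=C2^{67b}\rho\le N$. In time $2^{O(L)}$, a randomized algorithm turns a formula into at most $L$ MDPs $M_i$ and thresholds $\theta_i$. Each $M_i$ has at most $272N/b$ actions and at most $2^L$ states. For $\varepsilon=1/2$:*

1. *if the formula is satisfiable, then $k(M_i)\le\theta_i$ for all $i$;*
2. *if it is far, then with probability at least $0.95$ we have $k(M_i)>2^\rho\theta_i$ for some $i$.*

The consequences depend on how hard satisfiability is. The strongest assumption we consider is randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). It says that, for some $\zeta,\Delta,\alpha>0$, no randomized $O(2^{\alpha N})$-time algorithm distinguishes satisfiable formulas from far ones.

**Corollary 3.5.1.** *The following hold for randomized algorithms with success probability $2/3$.*

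1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, ratio $\mathrm{poly}(d)$ is not attainable in time $\mathrm{poly}(n,d)$.*
2. *Let $0<a'<a<1$. Unless 3-SAT with $N$ clauses has a randomized $2^{O(N^a)}$-time algorithm, ratio $2^{d^{a'}}$ is not attainable in time $2^{O(d^{a'})}\mathrm{poly}(n)$.*
3. *Under randomized Gap-ETH there are constants $c,C'>0$ with the following property. Let $\lambda(d),\rho(d)$ be nondecreasing integer functions, computable in time $\mathrm{poly}(d)$, such that for large $d$*
$$\rho\ge C'\log d,\qquad C'\rho\le\lambda\le d,\qquad\lambda(d+1)\le2\lambda(d).$$
*Then ratio $2^\rho$ is not attainable in time $O((\lambda/\rho)^{cd})$ on MDPs with at most $2^\lambda$ states.*

Part 3 matches Theorem 3.1 up to the constant in the exponent, but its hypothesis is now in doubt. A recent preprint (arXiv:2612.32886) reports two $2^{o(N)}$-time algorithms for 3-SAT, which we have not examined. If they are correct, Gap-ETH is false and part 3 gives no lower bound. A running time of the form $2^{o(N)}$ does not by itself refute the assumptions of parts 1 and 2. Theorem 3.5 and all our upper bounds are unconditional.

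## 4. Conclusion

Efficient, value-preserving abstraction does not require a compression ratio of $2^{|\mathcal A|}$. Anchoring abstract states at a few ground states brings the base arbitrarily close to 1 in polynomial time. It also gives PAC abstractions a size guarantee.

Three questions remain open. We do not know whether one fixed polynomial running time can achieve ratio $2^{o(|\mathcal A|)}$. We also do not know whether Theorem 3.1 can be shown tight without Gap-ETH, or whether $\delta_0$ in Theorem 3.3 can be made proportional to $\delta$.

# Appendix

## A. Transitive State Abstractions

Identify each state with the point $Q^*_M(s,\cdot)/\varepsilon$, keeping repeated points distinct. A *cube* is a closed axis-parallel cube of side 1. A set or tuple is *narrow* if it lies in a cube, or equivalently if its $\ell_\infty$ diameter is at most 1.

Let $P$ be a nonempty narrow tuple with bounding box $\prod_a[l_a,u_a]$. Put
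$$w_P(x)=\#\{a:x_a\notin[l_a,u_a]\}.$$
An *extension* of $P$ is a cube obtained by choosing, for each $a$, either $[u_a-1,u_a]$ or $[l_a,l_a+1]$. Let $g_P(x)$ be the probability that $x$ lies in the extension when these choices are independent and uniform.

A value in $[l_a,u_a]$ lies in both intervals. Any other value in $[u_a-1,l_a+1]$ lies in exactly one. Hence
$$g_P(x)=\begin{cases}2^{-w_P(x)}&\text{if }(P,x)\text{ is narrow},\\0&\text{otherwise.}\end{cases}\tag{1}$$

Among $i+1$ numbers, at most one is a strict maximum and at most one is a strict minimum. So for independent, identically distributed points of a narrow set, symmetry gives
$$\mathbb E\,w_{(x_1,\dots,x_i)}(x_{i+1})\le\frac{2d}{i+1}.\tag{2}$$

**Lemma A.1.** *Let $X$ be coverable by $\kappa$ cubes, let $\mu$ be positive weights on $X$, and let $\mu^*$ be the largest weight of a cube. For integers $1\le j\le r$, a procedure of cost $O(r|X|d)$ finds a cube of weight at least $2^{-6d/r}\mu^*$ with probability at least $\frac13\kappa^{-j}(j/r)^{6d}$.*

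*Proof.* Let $Z(P)=\sum_x\mu(x)g_P(x)$. This is the mean weight of an extension of $P$, so $Z(P)\le\mu^*$. Writing $P_i=(x_1,\dots,x_i)$, proceed as follows.

1. Draw $x_1,\dots,x_j$ independently in proportion to $\mu$. Give up if $P_j$ is not narrow.
2. For $i=j,\dots,r-1$, set $x_{i+1}=x$ with probability $\mu(x)g_{P_i}(x)/Z(P_i)$. By (1), the tuple stays narrow.
3. Fix the $d$ intervals of an extension of $P_r$ one at a time, never decreasing the conditional mean weight. The resulting cube has weight at least $Z(P_r)$.

Let $C$ be the set of points in a heaviest cube. Let $\nu$ be the distribution $\mu/\mu^*$ on $C$. For a sequence in $C^r$ define
$$W=\sum_{i=j}^{r-1}w_{P_i}(x_{i+1}),\qquad v=\mathbb E_{x\sim\nu}\,w_{P_r}(x).$$
Under the product distribution $\nu^r$, inequality (2) gives $\mathbb EW\le2d\ln(r/j)$ and $\mathbb Ev\le2d/r$. Call a sequence *good* if $W\le6d\ln(r/j)$ and $v\le6d/r$. By Markov's inequality, the good sequences have $\nu^r$-mass at least $1/3$.

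For a good sequence, (1) and Jensen's inequality give
$$Z(P_r)\ge\mu^*2^{-v}\ge\mu^*2^{-6d/r}.$$
Since $\mu(X)\le\kappa\mu^*$ and $Z(P_i)\le\mu^*$, the procedure generates this sequence with probability
$$\prod_{i=1}^j\frac{\mu(x_i)}{\mu(X)}\prod_{i=j}^{r-1}\frac{\mu(x_{i+1})2^{-w_{P_i}(x_{i+1})}}{Z(P_i)}
\ \ge\ \kappa^{-j}2^{-W}\nu^r(P_r)\ \ge\ \kappa^{-j}(j/r)^{6d}\nu^r(P_r).$$
Summing over the good sequences proves the lemma. □

The next lemma is the standard reweighting argument. It uses the following net theorem (Blumer et al., 1989). For a family of sets of VC dimension $v$, a sample of $O((v/p)\log(2/p))$ independent points meets every set of probability at least $p$, with probability at least $1/2$. Axis-parallel boxes have VC dimension $2d$.

**Lemma A.2.** *Suppose $X$ is coverable by $k'\le\kappa$ cubes, where $\kappa$ is known. Suppose an oracle finds, for any positive weights, a cube of weight at least $\mu^*/\Gamma$. Put $\tau=\Gamma k'$. After $T=\lceil4\Gamma\kappa\ln(2|X|)\rceil$ oracle calls, we can sample $O(d\tau\log(2\tau))$ cubes that cover $X$ with probability at least $1/2$.*

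*Proof.* Start with unit weights. After each call, halve the weights inside the returned cube. That cube holds at least a $1/\tau$ fraction of the total weight, so the final total is at most
$$|X|e^{-T/(2\tau)}\le e^{-T/(4\tau)}.$$
A point lying in $c$ of the returned cubes has final weight $2^{-c}$, so $c\ge T/(4\tau)$.

Compute the minimum $p$, over points, of the fraction of returned cubes containing the point. We have shown $p\ge1/(4\tau)$. A cube contains $x$ exactly when its center lies in a fixed box around $x$. Apply the net theorem to the uniform distribution on the $T$ centers. □

**Proof of Theorem 3.1.** Put $\lambda=\min\{d,\log n\}$ and $B=1+\lambda/\log R$. If $\log R\ge\lambda$, the identity abstraction or the bucket abstraction has ratio at most $R$. Both take time $\tilde O(nd)$.

Assume now that $\log R<\lambda$, so $B>2$. Set
$$\Gamma=R^{1/12},\qquad r=\lceil72d/\log R\rceil .$$
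Then $2^{6d/r}\le\Gamma\le2^d$, and $r\le d$ when $c_0$ is large. Repeating Lemma A.1 and keeping the heaviest cube will implement the oracle of Lemma A.2.

*Case 1: $\log n\le d$.* Apply the lemmas to $X=\mathcal S$ with $\kappa=n$ and $j=\min\{r,\lceil d/\lambda\rceil\}$. Then $\kappa^j\le2^{d+\lambda}\le4^d$. Either $j=r$ or $j\ge d/\lambda$, and in both cases $r/j\le72B$. One trial therefore succeeds with probability $B^{-O(d)}$. Since $\Gamma\kappa\le4^d$, we obtain $O(d^2)\Gamma k$ cubes in time $\tilde O(nd)B^{O(d)}$.

*Case 2: $\log n>d$.* Now $r\le72B$. For each $z\in\{0,\dots,r-1\}^d$, group the points into cells by the value of $(\lceil(x_a-z_a)/r\rceil)_a$.

An interval $[l,u]$ of length at most 1 is cut only if $[l,u)$ contains an integer congruent to $z_a$ modulo $r$. It is cut at most once, and for uniform $z$ this has probability at most $1/r$, independently across coordinates. So a narrow set meets on average at most $(1+1/r)^d\le\Gamma$ cells. For some $z$, the optimal cover sizes of the cells therefore sum to at most $\Gamma k$.

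Each cell is coverable by $\kappa=r^d$ cubes. Apply the lemmas to each nonempty cell with $j=1$. A trial succeeds with probability at least $r^{-7d}/3=B^{-O(d)}$, and $\Gamma\kappa=B^{O(d)}$. The cost of a cell is near-linear in its number of points, so all cells of all $r^d$ shifts cost $\tilde O(nd)B^{O(d)}$. Since also $\Gamma\kappa\le(2d)^d$, the best shift uses $O(d^2\log(2d))\Gamma^2k$ cubes.

In both cases the size is $O(d^2\log(2d))R^{1/6}k$. This is at most $Rk$ for large $c_0$, because $R^{5/6}\ge c_0^{5/6}d^{5/2}$.

There are at most $\tilde O(n)B^{O(d)}$ oracle calls and net samplings. An extra factor $O(d\log B+\log(n/\beta))$ of repetitions makes them all succeed with probability at least $1-\beta$. If $p<1/(4\Gamma\kappa)$ or no cover is found, we use singletons. The output is thus always a valid abstraction, found within the time bound. □

**Proof of Corollary 3.1.1.** For part 1, $\log R\ge\eta d$ gives $B^{O(d)}\le e^{O(\lambda/\eta)}\le n^{O(1/\eta)}$. For part 2, use $B\le1+d$. □

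**Proof of Theorem 3.2.** If $n\ge(2d)^{cd}$ for a large enough constant $c$, use part 2 of Corollary 3.1.1. Otherwise $\log n=O(d\log(2d))$, so we may lose powers of $\log n$ in the ratio.

Put $\Lambda=2^{d/2}$ and $\xi=1/(d+2)$. Run the procedure below for each $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le n/\Lambda$. Return the smallest abstraction found, counting the identity as a candidate. If $2k>n/\Lambda$, the identity has ratio at most $2\Lambda$. Otherwise one of the guesses satisfies $k\le\kappa<2k$, and we analyze that guess.

Let $T=\min\{\Lambda,2\kappa\}$, and let $U$ be the set of uncovered points. For a narrow triple $P$ put
$$A(P)=\{x\in U:g_P(x)\ge1/(2\Lambda)\},$$
and put $A(P)=\emptyset$ for other triples. One round has four steps.

1. Draw $x_1$ uniformly from $U$. Let $Y$ be the points of $U$ within distance 1 of it.
2. Partition $Y$ among the $2^d$ cubes with a corner at $x_1$. Select the $\lceil\Lambda\rceil$ fullest cubes.
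3. Draw $\lceil6T^2/\xi\rceil$ independent pairs $(x_2,x_3)$ from $Y^2$, and $O((T/\xi)\log(nd))$ independent test points from $Y$. Choose the triple $P=(x_1,x_2,x_3)$ for which $A(P)$ contains the most test points.
4. Select $\lceil2\Lambda\ln(10n)\rceil$ random extensions of $P$, if $P$ is narrow. Remove from $U$ all points in selected cubes.

Restrict an optimal abstraction to $U$, and put $h=|U|/(2\kappa)$. With probability at least $1/2$, the point $x_1$ falls in a class $C$ with $|C|\ge h$. Given $C$, it is uniform in $C$.

For four independent uniform points of $C$, inequality (2) and Markov's inequality give
$$\Pr\{x_4\in A(x_1,x_2,x_3)\}\ge1-\frac{d/2}{d/2+1}=2\xi .$$
A $[0,1]$-valued variable with mean at least $2y$ is at least $y$ with probability at least $y$. Apply this twice. With probability at least $\xi/4$, the point $x_1$ lies in a class with $|C|\ge h$, and at least a $\xi/2$ fraction of the pairs in $C^2$ give $|A(P)|\ge\xi|C|$. Condition on such an $x_1$.

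If $|Y|\ge\Lambda h$, step 2 covers at least $|Y|/\Lambda\ge h$ points.

Otherwise $|C|/|Y|\ge1/T$, since also $|Y|\le2\kappa h$. With probability at least $1-e^{-3}$, some sampled pair has $|A(P)|\ge\xi|C|\ge\xi|Y|/T$. Chernoff bounds and a union bound over the sampled pairs then show that the chosen triple has $|A(P)|\ge\xi|C|/2$ with probability at least $0.9$. Step 4 covers all of $A(P)$ with probability at least $0.9$.

Each round therefore removes a $\xi/(4\kappa)$ fraction of $U$ with probability at least $\xi/8$. So $O(\kappa d^2\log n)$ rounds cover everything with probability at least $1/2$, using $O(\Lambda\kappa d^2\log^2n)$ cubes. We stop after that many rounds and repeat the procedure $O(\log(2/\beta))$ times.

Up to factors of $\mathrm{poly}(d,\log n)$, a round costs $n\Lambda+T^3$. For every guess $\kappa\le n/\Lambda$,
$$\kappa(n\Lambda+T^3)\le n^2+2\kappa^2\Lambda^2\le3n^2.\qquad\square$$

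## B. PAC Abstractions

Write $x^M_s=Q^*_M(s,\cdot)$. For a tuple $P$ of states and a task $M$, define the *trimmed box* $B_M(P)$ as follows. Process the coordinates $a=1,\dots,d$ in order. While the surviving entries have range greater than $\varepsilon$ in coordinate $a$, delete the highest entry and the lowest entry, breaking ties by earliest position. Then $B_M(P)$ is the bounding box of the final survivors, or the empty set if there are none. Its diameter is at most $\varepsilon$.

**Lemma B.1.** *Let $C$ be a class of an $(\varepsilon,\delta_0)$-PAC abstraction. Draw $P\in C^r$ and $s\in C$ with independent entries from any one distribution on $C$, and independently draw $M\sim D$. Then*
$$\Pr\{x^M_s\notin B_M(P)\}\le\sqrt{2d\delta_0}+\frac{2d}{r+1}.$$

*Proof.* Trim the tuple $(P,s)$, which has length $r+1$. Call a position *special* if it is deleted, or if it is the earliest highest or earliest lowest final survivor in some coordinate.

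Omitting a position that is not special changes no deletion. Indeed, each deleted pair is still extreme when its turn comes, and a range that is at most $\varepsilon$ remains so. The final box is also unchanged, and it contains the omitted point. By symmetry, the probability in the lemma is therefore at most the expected number of special positions divided by $r+1$.

Suppose $h_a$ pairs are deleted in coordinate $a$. Each of these $h_a$ high entries exceeds each of the $h_a$ low entries by more than $\varepsilon$, since this holds for the last pair deleted. Hence $\sum_ah_a^2\le F$, where $F$ counts pairs of positions at distance greater than $\varepsilon$ in $M$. By Cauchy–Schwarz, there are at most
$$2\sum_ah_a+2d\le2\sqrt{dF}+2d$$
special positions. Finally, $\mathbb EF\le\delta_0(r+1)^2/2$, and Jensen's inequality completes the proof. □

**Proof of Theorem 3.3.** Put $r=\lceil64d/\delta\rceil$. For each $P\in\mathcal S^r$, let $A(P)$ be the set of states that lie outside $B_M(P)$ in at most $\delta m/4$ of the sampled tasks. Cover $\mathcal S$ greedily by these sets, and assign each state to the first chosen set containing it. A cover exists because $s\in A(s,\dots,s)$. The running time is $m\,n^{O(r)}$.

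*Correctness.* Two members of $A(P)$ are more than $\varepsilon$ apart in at most $\delta m/2$ sampled tasks. For a pair that violates Definition 3, a Chernoff bound shows that this happens with probability at most $e^{-\delta m/8}$. So with probability at least $1-\beta/2$, no such pair is merged.

*Size.* Fix an $(\varepsilon,\delta_0)$-PAC abstraction of size $k=k_{\delta_0}$. Say that $P$ *serves* $s$ if
$$\Pr_{M\sim D}\{x_s^M\notin B_M(P)\}\le\delta/8.$$
With our parameters, the bound of Lemma B.1 is at most $\delta/32+\delta/32=\delta/16$. By Markov's inequality, for every distribution on a class $C$, some $P\in C^r$ serves at least half of its mass. The minimax theorem then gives a distribution $\nu_C$ on $C^r$ that serves every $s\in C$ with probability at least $1/2$. This distribution does not depend on the sampled tasks.

If $P$ serves $s$, a Chernoff bound gives $\Pr\{s\notin A(P)\}\le e^{-\delta m/24}$. Fix $s\in C$, and consider the tuples that serve $s$ but have $s\notin A(P)$. By Markov's inequality, their $\nu_C$-mass exceeds $1/4$ with probability at most $4e^{-\delta m/24}\le\beta/(2n)$. So with probability at least $1-\beta/2$,
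$$\nu_C\{P:s\in A(P)\}\ge\tfrac14\quad\text{for all classes }C\text{ and all }s\in C.$$

Any set $U$ of uncovered states has at least $|U|/k$ members in one class. Averaging over that class's $\nu_C$ shows that some $A(P)$ contains at least $|U|/(4k)$ of them. The greedy cover therefore ends within $\lceil4k\ln n\rceil$ steps. □

**Proof of Corollary 3.3.1.** Remove from $A(P)$ every state that is more than $\varepsilon$ from the first entry of $P$ in some sampled task. Use the assumed abstraction in the size analysis above. For $P\in C^r$, almost surely no member of $C$ is removed, so that analysis is unchanged.

The output is now a $2\varepsilon$-abstraction of every sampled task. A partition that fails to be a $2\varepsilon$-abstraction with probability above $\delta$ passes all $m$ tasks with probability at most $e^{-\delta m}$. There are at most $n^n$ partitions, so the added failure probability is at most $\beta$.

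The value loss is at most $4\varepsilon/(1-\gamma)^2$ on tasks where the output is a $2\varepsilon$-abstraction, and at most $1/(1-\gamma)$ on the others. □

## C. Limits

All MDPs in this section send every state–action pair to one fixed state $s_0$. Then $Q^*(s,a)=\mathcal R(s,a)+\gamma V^*(s_0)$, so differences of action values equal differences of rewards.

**Proof of Theorem 3.4.** *Part 1.* Mark a uniformly random set of $\lfloor\sqrt n\rfloor$ states. In each task, each marked state independently has reward 1 with probability $2\delta$. All other rewards are 0. Then $k_0\le\sqrt n+1$. A marked state differs from any other given state with probability greater than $\delta$, so a PAC abstraction must make it a singleton.

Call a state *silent* if its reward is 0 in all sampled tasks. A marked state is silent with probability $(1-2\delta)^m\ge e^{-4\delta m}\ge n^{-1/4}$. So with probability $1-o(1)$, some marked state is silent.

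Given the sample, a random silent marked state is uniform among the silent states, of which there are at least $n-\sqrt n$. An abstraction of size at most $n/4$ has at most $n/4$ singletons. The learner thus succeeds with probability at most $1/4+o(1)$ on average over the marking, and hence for some marking.

*Part 2.* Let the states be the vertices of a graph. Draw a vertex $v$ uniformly, and give reward 0 to $v$, reward 1 to its neighbors, and reward $1/2$ to the rest. A proper coloring is an $\varepsilon$-abstraction of every such task, so $k_0$ is at most the chromatic number $\chi$.

An abstraction with tolerance below $2\varepsilon$ in the task for $v$ separates $v$ from all its neighbors. The learner therefore properly colors half of the vertices with at most $n^{1-\eta}\chi$ colors. Its output can be checked, so its success probability can be amplified. Recursing on the remaining vertices uses $O(n^{1-\eta}\log n)\chi$ colors in total. Approximating $\chi$ within $n^{1-\eta/2}$ is NP-hard (Zuckerman, 2007). □

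**Proof of Theorem 3.5.** Put $q=2^b$. Constants in this proof may depend on $\zeta$ and $\Delta$.

*Step 1: states as terms.* A *term* is a conjunction of conditions on a vector $t\in\{0,\dots,q-1\}^d$, with at most one condition per coordinate. Each condition has the form $t_a\le v$ or $t_a\ge v$, with $v\in\{0,\dots,q-1\}$.

Represent a term by the point $x$ with $x_a=v/q$ for the first kind of condition, $x_a=1+v/q$ for the second, and $x_a=1$ if there is none. Then $t$ satisfies the term exactly when
$$x\in K(t):=\prod_a[t_a/q,\,1+t_a/q].$$
Every nonempty narrow set of such points lies in some $K(t)$: take $t_a=\min\{q-1,\ q\min_xx_a\}$.

Given a multiset of terms, create one state per term, with rewards $x_a/2$. For $\varepsilon=1/2$, the optimum $k$ is the least number of vectors $t$ such that every term is satisfied by one of them.

*Step 2: masked tests.* Arithmetic on bits is modulo 2. Repeat literals so that every clause has three. Represent each variable as a sum of four bits, its *shares*. The indicator that a literal is false is also a sum of four shares: use those of its variable, adding 1 to the first if the literal is positive.

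For a clause $c$ and $h\in\{1,2,3,4\}^3$, let $m_{c,h}$ be the product, over $i=1,2,3$, of share $h_i$ of the indicator for literal $i$. The clause is satisfied exactly when $\sum_hm_{c,h}=0$. Introduce bits $e_{c,h}$ and $e'_{c,h}$, and 66 tests per clause:
$$e_{c,h}+e'_{c,h}=m_{c,h}\quad(64\text{ row tests}),\qquad\sum_he_{c,h}=0,\quad\sum_he'_{c,h}=0\quad(2\text{ column tests}).$$
If all 66 pass, the clause is satisfied. So if the formula is far, every setting of the bits fails at least $\zeta N$ tests.

Split the variables into groups of $b$, and likewise the clauses, allowing one smaller group of each kind. A variable group receives four coordinates of $t$. The binary digits of the $i$th of these hold the $i$th shares of its variables. A clause group receives two coordinates for each $h$, holding its bits $e_{c,h}$ and $e'_{c,h}$. Tests ignore unused digits. The number of coordinates is
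$$d\le4\lceil3N/b\rceil+128\lceil N/b\rceil\le272N/b.$$
Each test reads at most 64 coordinates. Their full values are its *view*.

A satisfying assignment defines a random *honest* vector $t$. For each variable, draw its shares uniformly subject to their sum. For each clause, draw $(e_{c,h})_h$ uniformly among vectors of even parity. Make all these draws independently, set $e'_{c,h}=e_{c,h}+m_{c,h}$, and set unused digits to 0. An honest vector passes every test.

The distribution of a view does not depend on the satisfying assignment:

- For row test $h$, the view is a fixed function of shares with indices in $\{h_1,h_2,h_3\}$ and of the bits $e_{c',h}$ of the clause group. At most three shares of any variable are involved. These are at most $7b$ independent uniform bits.
- For a column test, the view consists of one independent uniform even-parity vector per clause of the group. For $e'$, this holds because $(m_{c',h})_h$ has even parity and $e$ is independent of the shares.

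Call the distribution so described the *reference law* of the test. These descriptions define it for every formula, satisfiable or not. It is computable in time $q^{O(1)}$, is supported on passing views, and has probabilities that are multiples of $q^{-64}$.

The *footprint* of a test is its clause group, together with all variable groups that meet a clause of that group. Tests with disjoint footprints read disjoint coordinates, and their honest views are independent. A footprint contains at most $3b$ variable groups. Each of these meets at most $\Delta b$ clause groups, and each clause group has at most $66b$ tests. So a footprint meets the footprints of at most $198\Delta b^3$ tests.

*Step 3: tests as terms.* Put $H=(2q)^{64}$, and let $f(t)$ be the indicator that a given test passes. We construct at most $65H$ terms, on the coordinates of its view, of which every $t$ satisfies exactly $H+f(t)$.

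Write $f$ as a sum of indicators of passing views, and substitute
$$\mathbf 1[t_a=v]=\mathbf 1[t_a\ge v]-\mathbf 1[t_a\ge v+1].$$
This gives at most $H$ products of lower-bound conditions, each with sign $\pm1$. Rewrite each negative product according to its first failed condition:
$$-\prod_i\mathbf 1[t_{a_i}\ge v_i]=-1+\sum_i\mathbf 1[t_{a_i}\le v_i-1]\prod_{i'<i}\mathbf 1[t_{a_{i'}}\ge v_{i'}].$$
Discard summands that are identically zero. If $H'\le H$ products were rewritten, we have at most $64H$ terms, of which $t$ satisfies $H'+f(t)$. Add $H-H'$ empty terms.

*Step 4: amplification.* Set
$$G=4N^22^\rho,\qquad\ell=\left\lceil\frac{132(H+1)\ln G}{\zeta}\right\rceil,\qquad U=3G(272N+3),\qquad J=64b\ell+1.$$
Since $\rho\ge\log N$, we have $\ell=O(q^{64}\rho)$ and $\log U=O(\rho)$. For large enough $C$, therefore,
$$198\Delta b^3\ell\le\zeta N/2,\qquad U(65H)^\ell\le2^L,\qquad J\le L\le N.\tag{3}$$

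A *batch* is a sequence of $\ell$ tests. Each is drawn uniformly among the tests whose footprints avoid those of the earlier ones. By (3), at most $\zeta N/2$ tests are ever excluded. The terms of a batch are all conjunctions of one term from each of its tests. These are valid terms because the tests read disjoint coordinates.

Draw $U$ independent batches, and let $X$ be the multiset of all their terms. By (3), $|X|\le2^L$.

For $x\in X$, let $p(x)$ be the product of the probabilities of its $\ell$ factors under their reference laws. Since reference laws are supported on passing views,
$$\sum_{x\in X}p(x)=U(H+1)^\ell.\tag{4}$$
Every nonzero $p(x)$ is at least $2^{-64b\ell}$. So the terms with $p(x)>0$ split into $J$ layers
$$X_i=\{x:2^{-i}\le p(x)<2^{1-i}\},\qquad0\le i<J.$$
For each nonempty layer, output its MDP $M_i$ from Step 1 and the threshold $\theta_i=2^iN$. The construction takes time $2^{O(L)}$.

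*Step 5: satisfiable formulas.* An honest vector satisfies $x$ with probability exactly $p(x)$, by independence of the views. So $2^iN$ independent honest vectors leave on average at most $2^Le^{-N}<1$ terms of $X_i$ unsatisfied. Hence $k(M_i)\le\theta_i$.

*Step 6: far formulas.* Fix $t$. If it fails $F$ tests of a batch, it satisfies $(H+1)^\ell Y$ terms of that batch, where $Y=(H/(H+1))^F\in[0,1]$.

At each draw, at least $\zeta N/2$ tests failed by $t$ are available, out of at most $66N$. Hence
$$\mathbb EY\le\left(1-\frac{\zeta}{132(H+1)}\right)^\ell\le\frac1G.$$
By a Chernoff bound, the sum of $Y$ over the batches exceeds $2U/G$ with probability at most $e^{-U/(3G)}=e^{-272N-3}$. There are $q^d\le2^{272N}$ vectors $t$. So with probability at least $1-e^{-3}>0.95$, every $t$ satisfies at most $2U(H+1)^\ell/G$ terms of $X$.

By (4), some layer has total $p$-mass at least $U(H+1)^\ell/J$. That layer has $|X_i|>2^{i-1}U(H+1)^\ell/J$, and therefore
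$$k(M_i)>\frac{2^iG}{4J}\ge2^\rho\theta_i.\qquad\square$$

**Proof of Corollary 3.5.1.** An algorithm of ratio $2^\rho$ distinguishes the two cases of Theorem 3.5. Run it $O(\log N)$ times on each $M_i$, and accept if every $M_i$ receives a valid abstraction of size at most $2^\rho\theta_i$. Duplicating an action does not change $k$, so we may pad to any larger number of actions.

*Parts 1 and 2.* For suitable $\zeta$ and $\Delta$, 3-SAT with $N_0$ clauses reduces in polynomial time to distinguishing satisfiable from far formulas with $N=N_0\,\mathrm{polylog}\,N_0$ clauses. This is the quasilinear PCP theorem of Dinur (2007), followed by the occurrence reduction of Papadimitriou & Yannakakis (1991). Take $b=1$ and $d=272N$.

For part 1, let $\rho$ be a large enough multiple of $\lceil\log N\rceil$. Then $2^L=\mathrm{poly}(N)$, and the whole procedure takes polynomial time. For part 2, let $\rho=\lceil d^{a'}\rceil$. The procedure takes time $2^{O(N^{a'})}\le2^{O(N_0^a)}$.

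*Part 3.* Let $\zeta,\Delta,\alpha$ be the constants of Gap-ETH. Take $C'\ge2^{100}$, and put
$$b(d)=\left\lfloor\tfrac1{100}\log\frac{\lambda(d)}{\rho(d)}\right\rfloor.$$
For all $d$ beyond some $d_0$, we have $1\le b(d)\le\log d$ and $b(d)\le b(d-1)+1\le2b(d-1)$.

Given a large $N$, choose the least $d\ge d_0$ with $d\,b(d)\ge272N$, and put $b=b(d)$. Then $\sqrt N\le d\le272N$, so $\rho\ge\log N$. Minimality of $d$ gives $db\le4\cdot272N$. Moreover,
$$L=C2^{67b}\rho\le C(\rho/\lambda)^{0.33}\lambda\le C(C')^{-0.33}\lambda .$$
For large $C'$, this gives $L\le\min\{\lambda,N\}$, and the construction takes time $O(2^{\alpha N/2})$.

Since $\log(\lambda/\rho)\le200b$, we have $(\lambda/\rho)^{cd}\le2^{200cbd}\le2^{\alpha N/2}$ for a small enough constant $c$. An algorithm with this running time and ratio $2^\rho$ would distinguish satisfiable from far formulas in time $O(2^{\alpha N})$, contradicting the hypothesis. □
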